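# Convergent relaxations of discontinuous factorable functions and the need for auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract** McCormick relaxations of a factorable function with step functions need not converge, and whether they do depends on the factorization. This paper studies whether a convergent factorization exists. It always does if the intrinsic functions are steps, absolute values, roots, and analytic functions from a family closed under differentiation. No semi-continuity is assumed, and the bounds converge at a Hölder rate, although the size of the factorization is not controlled. The situation changes when $s\log s$, or $s^a$ with irrational $a>0$, may be evaluated at $s=0$. For every $p$ there is then a function of four variables, with one step and $O(p)$ factors, whose every exact and convergent formulation with elementary intrinsic functions has at least $p$ auxiliary continuous variables. This includes MINLPs and MPECs with any number of bounded integer variables. Finitely many auxiliary variables do suffice for functions built from exponentials, logarithms and powers, if $e^{-1/s}$ is admitted as an intrinsic function. Lastly, a lower semi-continuous function is given for which no elementary factorization satisfies the convergence assumption of Wechsung and Barton.

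**Keywords** Global optimization · Discontinuous functions · McCormick relaxations · Reduced-space formulations · Functional transcendence

**Mathematics Subject Classification** 90C26 · 65G40 · 03C64 · 12H05

## 1 Introduction

Consider the program

$$f^*=\inf_{\mathbf x\in X} f(\mathbf x), \tag{P}$$

where $X$ is an $n$-dimensional interval and $f$ is a bounded factorable function. The factorization may contain the step function $\pi$, with $\pi(s)=1$ for $s>0$ and $\pi(s)=0$ otherwise. Conditional statements can be expressed in this way, and so can constraints, through penalty terms. A branch-and-bound algorithm for (P) needs lower bounds that converge as the partition is refined [9]. For continuous factorizations, McCormick relaxations provide such bounds in the original variables [13, 16, 17].

Wechsung and Barton [18] extended these relaxations to step functions in order to avoid the additional variables of a MINLP or MPEC reformulation. Their convergence theory rests on the hypothesis that the interval bounds of every factor become exact in the limit [18, Assumption 4]. They show that this can fail, observe that another factorization sometimes repairs it, and give sufficient conditions. This leaves the question that decides the scope of the method. Can convergence always be obtained by rewriting $f$, or are additional variables sometimes unavoidable?

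The answer depends on the intrinsic functions.

- With steps, absolute values, roots, and analytic functions from a family closed under differentiation, a convergent factorization always exists (Theorem 1).
- With $s\log s$ or an irrational power on $[0,\infty)$, a convergent factorization with elementary intrinsic functions need not exist. In fact, the number of auxiliary variables in any elementary formulation can be forced to grow linearly with the number of factors, for functions of four variables with a single step (Theorem 3).
- For intrinsic functions definable from the real exponential, which include the last two, an elementary formulation with finitely many auxiliary variables always exists (Theorem 2).

Convergence here means the strong consistency that branch-and-bound requires. Assumption 4 of [18] is more demanding, and Theorem 4 shows that elementary rewriting cannot always achieve it, even for the functions of Theorem 1.

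Limits of interval arithmetic under rewriting have been studied for Boolean circuits, where hazard-free circuits exist but can be exponentially large [10], and for ReLU networks [15]. The closest earlier results, however, belong to real geometry. Theorem 1 uses Gabrielov's description of closures of semianalytic sets [7] and the proof of the finiteness theorem for semialgebraic sets [2]. On the negative side, projections of exponential sets need not have quantifier-free descriptions [4], and Gabrielov [8] gave such examples for frontiers as well. It is also known that the Lambert function is not elementary [3]. Those results exclude descriptions without auxiliary variables. The new point in Theorem 3 is that no bounded number of them suffices in a fixed dimension. Its proof uses Ax's theorem [1] and the comparison of transcendence degree with linear dimension familiar from exponential fields [11, 20].

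Section 2 constructs convergent factorizations. Section 3 introduces formulations with auxiliary variables, and Section 4 proves the lower bounds. Section 5 concludes. The transcendence estimate needed in Section 4 is proved in Appendix A.

**Notation** $X$ has nonempty interior, $\mathbb IX$ is the set of its subintervals, and $w(Z)$ is the length of the longest edge of $Z$. Put $X_r(\mathbf x)=\{\mathbf y\in X:\|\mathbf y-\mathbf x\|_\infty\le r\}$. The lower semi-continuous envelope of $f$ is $f_*(\mathbf x)=\lim_{r\downarrow0}\inf_{X_r(\mathbf x)}f$. The closure of $S$ is $\operatorname{cl}S$.

## 2 Convergent factorizations

### 2.1 Factorizations and their bounds

**Definition 1** A *factorization* of $f:X\to\mathbb R$ is a sequence $v_1,\dots,v_m$ with $v_i=x_i$ for $i\le n$ and $v_m=f$. Each later factor is a constant, a sum or product of two earlier factors, or $\varphi(v_i)$ for an earlier factor $v_i$. The *intrinsic function* $\varphi$ is either $\pi$ or continuous on an interval.

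The *bounds* $V_k(Z)=[\underline v_k,\overline v_k]$ on $Z\in\mathbb IX$ are computed by interval arithmetic, with the interval hull of $\varphi(V_i)$ as the bound for $\varphi(v_i)$. As in [18, Assumption 1], $V_i(X)$ is required to lie in the domain of $\varphi$.

Minima and maxima are expressed through the absolute value. The McCormick relaxations $\breve v_k,\hat v_k$ on $Z$ are those of [17, 18]. Only the following properties of the intervals $C_k=[\breve v_k(\mathbf x),\hat v_k(\mathbf x)]$, $\mathbf x\in Z$, will be used. They follow directly from the construction.

- (M1) $v_k(\mathbf x)\in C_k\subset V_k(Z)$.
- (M2) For a sum, $C_k\supset C_i+C_j$. For a product, $C_k\supset C_iC_j$.
- (M3) For $v_k=\varphi(v_i)$, $C_k=V_k(Z)\cap[\min_{C_i}\breve\varphi,\max_{C_i}\hat\varphi]$, where $\breve\varphi$ and $\hat\varphi$ are continuous convex and concave relaxations of $\varphi$ on $V_i(Z)$.

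The lower bound on $Z$ is $\beta(Z)=\min_Z\breve v_m$. It satisfies $\underline v_m\le\beta(Z)\le\inf_Zf$.

**Definition 2** [cf. 18, Definition 8] A factorization is *convergent* if $\liminf_l\beta(Z^l)\ge f_*(\mathbf x)$ for every $\mathbf x\in X$ and every nested sequence $Z^l\in\mathbb IX$ that shrinks to $\mathbf x$.

*Example 1* Let $g=\log(x+t)-\log x-ty$ and $f=-\pi(g)$ for $(x,y,t)\in[1,2]\times[0,2]\times[0,1]$. Since $g=0$ on the face $t=0$, the lower bound is $-1$ on every nondegenerate interval that meets this face. However, $f_*=-1$ only on $\operatorname{cl}\{g>0\}=\{g\ge0,\ xy\le1\}$. The factorization $f=-\pi(\min(g,1-xy))$ is convergent. The missing inequality comes from the derivative of the logarithm.

### 2.2 Closures of the branches

**Assumption 1** Each intrinsic function is $\pi$, $|s|$, a root $s^{1/r}$ on $[0,\infty)$ with $r\in\mathbb N$, or a member of a family $\mathcal L$. The members of $\mathcal L$ are analytic on open intervals. For each $\varphi\in\mathcal L$, the derivative $\varphi'$ is a polynomial in $s$ and in members of $\mathcal L$ whose domains contain that of $\varphi$.

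For instance, $\mathcal L$ may consist of $\exp$, $\sin$, $\cos$, $\tanh$, $\operatorname{erf}$ and $e^{-s^2}$, together with $\log s$ and all real powers on $(0,\infty)$.

The sets and functions in this section are globally subanalytic, that is, first-order definable from polynomials and from analytic functions restricted to compact intervals. Two facts about this class are needed [6, 14].

- (F1) If $g,h$ are continuous on a compact set and $h=0$ implies $g=0$, then $|g|^N\le c|h|$ for some $N\in\mathbb N$ and $c>0$. This is the Łojasiewicz inequality.
- (F2) For a function $\mu(\mathbf v,r)$ there is an integer $\kappa$, independent of $\mathbf v$, with the following property. If $\mu(\mathbf v,r)>0$ for all small $r>0$, then $\mu(\mathbf v,r)\ge3r^\kappa$ for all small $r>0$.

Fix a factorization that satisfies Assumption 1 and let $V=\prod_kV_k(X)\subset\mathbb R^m$. Let $\mathcal A$ be the real algebra generated by the coordinates $v_i$ and by all $\varphi(v_i)$ with $\varphi\in\mathcal L$ defined on $V_i(X)$. Its elements are analytic near $V$, and it is closed under partial differentiation. An *$\mathcal A$-set* is a subset of $V$ given by a Boolean combination of sign conditions on elements of $\mathcal A$. It is a finite union of *basic* sets $\{h=0,\ g_1>0,\dots,g_q>0\}$ with $q\ge1$.

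The next lemma and its proof are due to Gabrielov [7].

**Lemma 1** *The closure of an $\mathcal A$-set is an $\mathcal A$-set.*

*Proof* It suffices to treat a basic set $S$. Put $g=\min_jg_j$, and let $\mathbf w$ range over the points of $V$ with $\|\mathbf w-\mathbf v\|_\infty\le r$. Define
$$\mu(\mathbf v,r)=\max\big(\{0\}\cup\{g(\mathbf w):h(\mathbf w)=0\}\big).$$
For $\mathbf v\in\operatorname{cl}S$ this is positive, so (F2) gives $\mu\ge3r^\kappa$ for small $r$. Next define
$$\nu(\mathbf v,r)=\min\big(\{1\}\cup\{|h(\mathbf w)|:g(\mathbf w)\ge r^\kappa\}\big).$$
For $\mathbf v\notin\operatorname{cl}S$ this is positive for small $r$. Hence $\nu\ge3r^\lambda$ for small $r$, with $\lambda$ independent of $\mathbf v$.

Let $\tilde g_j,\tilde h$ be the Taylor polynomials at $\mathbf v$ of degree $\max(\kappa,\lambda)$. For small $r$ their errors are at most $\min(r^\kappa,r^\lambda)$. Thus $\mathbf v\in\operatorname{cl}S$ if and only if, for all small $r$, some $\mathbf w$ satisfies $|\tilde h(\mathbf w)|\le r^\lambda$ and $\tilde g_j(\mathbf w)\ge2r^\kappa$ for all $j$. By the Tarski–Seidenberg theorem [2], this is a semialgebraic condition on $\mathbf v$ and the Taylor coefficients. These coefficients belong to $\mathcal A$. □

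Partition $X$ into the nonempty sets $S_1,\dots,S_J$ on which the vector of step factors takes its different values. Replacing the step factors by their values on $S_j$ gives a step-free factorization $\mathbf v^j:X\to\mathbb R^m$. Its bounds lie in $V$, so it is defined on all of $X$. Its last factor $f_j$ is continuous and equals $f$ on $S_j$.

**Lemma 2** *For each $j$ there is a function $d_j\ge0$ on $X$ whose zero set is $\operatorname{cl}S_j$ and which has a step-free factorization satisfying Assumption 1.*

*Proof* The set $\mathbf v^j(X)$ is cut out of $V$ by the equations that define the factors. A root is described by $v_k^r=v_i$, $v_k\ge0$, and an absolute value by $v_k^2=v_i^2$, $v_k\ge0$. By induction over the step factors, $\mathbf x\in S_j$ exactly when their arguments in $\mathbf v^j(\mathbf x)$ have the prescribed signs. Thus $\mathbf v^j(S_j)$ is an $\mathcal A$-set, and so is its closure $E$. Since $\mathbf v^j$ is continuous and injective, $E=\mathbf v^j(\operatorname{cl}S_j)$.

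Write $V\setminus E$ as a union of basic sets. For one of them put $g=\max(0,\min_ig_i)$. On $E$, $h=0$ implies $g=0$, so $g^N\le c|h|$ there by (F1). Hence $\max(0,g^N-c|h|)$ vanishes on $E$ and is positive on the basic set. Add these functions and compose with $\mathbf v^j$. □

### 2.3 Construction of the factorization

**Theorem 1** *Suppose $f$ has a factorization that satisfies Assumption 1. Then it has a convergent factorization that satisfies Assumption 1 with the same $\mathcal L$. Moreover, there are $C,\alpha>0$ such that its bounds $[\underline f,\overline f]$ on any $Z\in\mathbb IX$ satisfy*
$$\inf_{X_r(\mathbf x)}f-r\le\underline f\le\overline f\le\sup_{X_r(\mathbf x)}f+r,\qquad r=Cw(Z)^\alpha,\quad\mathbf x\in Z. \tag{1}$$

*Proof* Put $e_j=\min(d_1,\dots,d_j)$, so that $e_J=0$. The indicator $\chi_j$ of $S_j$ is a product of original step factors and their complements, and its bounds lie in $[0,1]$. Put $g_1=f_1$ and, for $j\ge2$,
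$$c_j=\pi\big(\pi(e_{j-1}-d_j)+\chi_j-\pi(d_j-e_{j-1})\big),\qquad g_j=f_j+(1-c_j)(g_{j-1}-f_j).$$
On $S_j$ one has $d_j=0$ and $\chi_j=1$, so $c_j=1$. On $S_i$ with $i<j$ one has $e_{j-1}=0$ and $\chi_j=0$, so $c_j=0$. Therefore $g_J=f$.

The bounds are exact if $w(Z)=0$, so let $w(Z)>0$. Every operation other than $\pi$ is Hölder continuous on the intervals involved. Hence the bounds of all $f_j$ and $\pm(e_{j-1}-d_j)$ have width at most $\eta=C_1w(Z)^\gamma$, with $C_1,\gamma>0$ independent of $Z$. It is claimed that the bound $G_j$ of $g_j$ satisfies
$$G_j\subset\operatorname{conv}\{f_i(\mathbf x):i\le j,\ d_i(\mathbf x)\le e_j(\mathbf x)+j\eta\}+[-j\eta,j\eta]. \tag{2}$$
This is clear for $j=1$. For the induction step, let $F_j$ be the bound of $f_j$, and evaluate $d_j$, $e_{j-1}$ and $e_j$ at $\mathbf x$.

1. If $e_{j-1}-d_j>\eta$, the argument of the outer step in $c_j$ has bounds in $[1,2]$. Then $G_j=F_j$, and $d_j=e_j$.
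2. If $d_j-e_{j-1}>\eta$, that argument has bounds in $[-1,0]$. Then $G_j\subset G_{j-1}+[-\eta,\eta]$, and $e_{j-1}=e_j$.
3. Otherwise $G_j$ lies in the hull of $F_j$ and $G_{j-1}+[-\eta,\eta]$. Both $d_j$ and $e_{j-1}$ are at most $e_j+\eta$.

In each case (2) follows.

For $j=J$, every index $i$ in (2) has $d_i(\mathbf x)\le J\eta$. By (F1), $\operatorname{dist}(\cdot,S_i)\le C_2d_i^\theta$ on $X$ for some $C_2,\theta>0$. Hence some $\mathbf x^i\in S_i$ lies within distance $2C_2(J\eta)^\theta$ of $\mathbf x$. Since $f(\mathbf x^i)=f_i(\mathbf x^i)$ and $f_i$ is Hölder continuous, (1) follows. Convergence is a consequence of (1) and $\beta(Z)\ge\underline f$. □

**Corollary 1** *Apply branch-and-bound to the factorization of Theorem 1, selecting an interval with the least lower bound and bisecting its longest edge. Then the least lower bound is within $\varepsilon$ of $f^*$ after $O(\varepsilon^{-n/\alpha})$ iterations.*

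*Proof* By (1), $\beta(Z)\ge f^*-Cw(Z)^\alpha$. Until the tolerance is met, each selected interval therefore has width greater than $(\varepsilon/C)^{1/\alpha}$. The bisection tree has $O(\varepsilon^{-n/\alpha})$ such intervals. □

*Remark 1* Theorem 1 is an existence statement. It gives no bound on the number of factors, and its constants come from (F1) and (F2). Corollary 1 concerns lower bounds only. Finding a nearly optimal point is a separate matter, cf. [18, Assumption 5].

## 3 Formulations with auxiliary variables

A reformulation of $f$ should remain correct when $f$ is one term of a larger objective. This motivates the following definition.

**Definition 3** A *formulation of $f$ with $p$ auxiliary variables* consists of intervals $Y\subset\mathbb R^p$ and $Y'\subset\mathbb R^q$, with $q$ arbitrary, and functions $F,G$ on $X\times Y\times Y'$. The function $F$ has a convergent factorization, $G$ has a step-free factorization, and
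$$f_*(\mathbf x)=\min\{F_*(\mathbf x,\mathbf u,\mathbf n):G(\mathbf x,\mathbf u,\mathbf n)=0,\ \mathbf u\in Y,\ \mathbf n\in Y'\cap\mathbb Z^q\},\qquad\mathbf x\in X. \tag{3}$$

One equation $G=0$ can express any finite system of continuous factorable equations, weak inequalities and complementarity conditions. Thus MINLPs and MPECs with bounded variables are included, and integer variables are not counted. A convergent factorization of $f$ is the case $p=q=0$, $G=0$.

Condition (3) is exactness. It holds if and only if the minimum of $F_*+c$ over the feasible set equals $\inf_X(f+c)$ for every continuous $c(\mathbf x)$. Indeed, $f+c$ and $f_*+c$ have the same infimum. Conversely, both sides of (3) are lower semi-continuous, so they are recovered by taking $c=\lambda\|\mathbf x-\mathbf x^0\|$ and letting $\lambda\to\infty$. The usual replacement of $g>0$ by $g\ge0$ need not be exact, as Example 1 shows.

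In the rest of this section, *definable* means first-order definable in $(\mathbb R,+,\cdot,\exp)$ with real constants. The intrinsic functions $\pi$, $|s|$, $\exp$, $\log$, $s^a$ and $s\log s$ are definable. Let $\rho(s)=e^{-1/s}$ for $s>0$ and $\rho(s)=0$ otherwise. Two results are used.

- (F3) Every definable set is the projection of a set $\{P(\mathbf z,\mathbf y,e^{\mathbf z},e^{\mathbf y})=0\}$ with $P$ a polynomial. The structure is o-minimal [19], so cell decomposition and definable choice hold [6].
- (F4) Every definable function on $(0,\infty)$ is eventually bounded by an iterate of $\exp$ [5].

**Theorem 2** *Suppose $f$ has a factorization with definable intrinsic functions. Then it has a formulation without steps or integer variables whose only intrinsic functions are $|s|$, $\exp$ and $\rho$.*

*Proof* Let $E$ be a nonempty compact definable subset of an interval $W$. It will be shown that $E$ is the projection of the zero set of a factorable function, with these intrinsic functions, on an interval $W\times Y$. For the closure of the graph of $f$, minimizing the last coordinate of $E$ then gives (3).

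The proof is by induction on $\dim E$. A finite set is the zero set of a polynomial. In general, apply (F3) and substitute $y_j=1/s_j-1/s_j'$ with $s_j,s'_j\in(0,1]$, so that $e^{y_j}=\rho(s_j')/\rho(s_j)$. Clearing denominators gives a continuous factorable function $G$ on $W\times[0,1]^\ell$ with
$$E=\{\mathbf z\in W:G(\mathbf z,\mathbf s)=0\text{ for some }\mathbf s\in(0,1]^\ell\}.$$
Choose such an $\mathbf s(\mathbf z)$ definably. By cell decomposition, it is continuous on $E\setminus E_1$ for a nonempty compact definable set $E_1\subset E$ of smaller dimension. By compactness,
$$\theta(r)=\min\big(\{1\}\cup\{s_j(\mathbf z):j\le\ell,\ \mathbf z\in E,\ \operatorname{dist}(\mathbf z,E_1)\ge r\}\big)$$
is positive for $r>0$. Here distances are taken in the 1-norm. The function $\theta$ is definable and nondecreasing. Applying (F4) to $1/\theta(1/r)$ gives $\theta\ge\varepsilon\rho_N$, for some $\varepsilon>0$ and some iterate $\rho_N$ of $\rho$.

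Let $G_1(\mathbf z',\mathbf u)$ represent $E_1$, and consider
$$|G_1(\mathbf z',\mathbf u)|+\|\mathbf z-\mathbf z'\|_1\Big(|G(\mathbf z,\mathbf s)|+\sum_j\max\big(0,\varepsilon\rho_N(\|\mathbf z-\mathbf z'\|_1)-s_j\big)\Big).$$
At a zero of this function, either $\mathbf z=\mathbf z'\in E_1$, or $G(\mathbf z,\mathbf s)=0$ with all $s_j>0$. In both cases $\mathbf z\in E$. Conversely, each $\mathbf z\in E$ extends to a zero by taking a nearest point $\mathbf z'\in E_1$ and $\mathbf s=\mathbf s(\mathbf z)$. □

## 4 Lower bounds on the number of auxiliary variables

### 4.1 Elementary functions and limits of relaxations

**Definition 4** A function on an open subset of $\mathbb R^N$ is *elementary* if it is built from coordinates and real constants by finitely many sums, products, and compositions with $\exp$, $\log$, $\sin$, $\arctan$ and analytic algebraic functions of one variable.

A continuous intrinsic function is *elementary* if each compact subinterval of its domain is cut by finitely many points into open intervals, on each of which the function is elementary and either constant or strictly monotone. A factorization or formulation is *elementary* if it uses only such intrinsic functions and $\pi$.

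This class contains $|s|$, $\rho$, $s\log s$, all real powers, and the trigonometric and hyperbolic functions with their inverses. Elementary functions on open sets are analytic, and their partial derivatives are elementary.

**Definition 5** A *piece* is a set $\{\mathbf z\in U:g(\mathbf z)=0\}$ with $U$ open and $g$ elementary on $U$. An *elementary set* is a countable union of pieces. A function is *piecewise elementary* if its domain is a countable union of pieces, on each of which it agrees with an elementary function on the corresponding $U$.

Intervals are elementary sets, and the intersection of two pieces is a piece. Consequently, piecewise elementary functions are closed under sums, products, composition with elementary intrinsic functions, case distinctions by sign, and fixing of variables. The set on which such a function has a given sign is elementary.

**Lemma 3** *If $F$ has a convergent elementary factorization, then $F_*$ is piecewise elementary.*

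*Proof* Let $X$ denote the domain of $F$. As $r\downarrow0$, the bounds $V_k(X_r(\mathbf x))$ decrease to an interval $V_k^\circ(\mathbf x)=[\underline v_k^\circ,\overline v_k^\circ]$. Call an endpoint *moving* if it differs from its limit for every $r>0$.

*Step 1: the limits are piecewise elementary.* This is shown by induction, together with the statement that the indicators of the moving endpoints are piecewise elementary in $\mathbf x$. An endpoint of a variable is moving unless $\mathbf x$ lies on the corresponding face of $X$. Constants have no moving endpoints.

For a continuous operation, $V_k^\circ$ is the image of the limits of its arguments. Its endpoints are found by comparing finitely many values at endpoints and breakpoints. The upper endpoint is moving precisely in the following cases, and the lower one is treated symmetrically.

- For a sum, one of the two upper endpoints is moving.
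- For $\varphi(v_i)$, the maximum on $V_i^\circ$ is attained at a moving endpoint beyond which $\varphi$ strictly increases in the outward direction.
- For a product, the maximum is attained at a corner $(y,z)$ with $\epsilon z>0$, or $\epsilon'y>0$, or $y=z=0$ and $\epsilon\epsilon'>0$. Here $\epsilon,\epsilon'\in\{-1,0,1\}$ are the outward directions at $y$ and $z$, taken as $0$ for an endpoint that is not moving.

For $v_k=\pi(v_i)$, neither endpoint is moving, and $\underline v_k^\circ=\pi(\underline v_i^\circ)$. Furthermore, $\overline v_k^\circ=1$ exactly when $\overline v_i^\circ>0$, or $\overline v_i^\circ=0$ and that endpoint is moving. All these rules are finite case distinctions by sign.

*Step 2: the relaxations have no better limit.* Let $C_k$ be evaluated at $\mathbf x$ on $X_r(\mathbf x)$. It is claimed that the distance from each point of $V_k^\circ$ to $C_k$ tends to zero. For a continuous operation, $C_k$ contains the image of the argument intervals by (M2) and (M3), so the claim is inherited.

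Let $v_k=\pi(v_i)$ and $y=v_i(\mathbf x)$. By (M1), $\pi(y)\in C_k$, so only the case $V_k^\circ=[0,1]$ needs an argument. In that case $0\in V_i^\circ$. Since $y\in C_i$, the induction hypothesis gives $\lambda y\in C_i$ with $\lambda\in[0,1]$ and $\lambda\to0$. If $y>0$, convexity gives $\breve\pi(\lambda y)\le\lambda$. If $y\le0$, then $V_i(X_r(\mathbf x))$ contains a right neighborhood of $0$. Continuity gives $\hat\pi(0)\ge1$, and concavity gives $\hat\pi(\lambda y)\ge1-\lambda$. The claim follows from (M3).

Convergence, Step 2 and the validity of the bounds now yield
$$F_*(\mathbf x)\le\liminf_{r\downarrow0}\beta(X_r(\mathbf x))\le\underline v_m^\circ(\mathbf x)\le F_*(\mathbf x).$$
Thus $F_*=\underline v_m^\circ$, and Step 1 applies. □

### 4.2 A family of curves

Let $\psi$ be one of the functions
$$\psi(y)=y-\log y,\qquad\psi(y)=y^a-ay+a\quad(a>1\text{ irrational}).$$
In both cases $\psi(1)=1$, $\psi'(1)=0$ and $\psi'>0$ on $(1,\infty)$. Let $\omega:[1,\infty)\to[1,\infty)$ be the inverse of $\psi$. For $K\in\mathbb N$ and $x>0$ put
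$$\omega_i(x)=\omega(x+i),\qquad\sigma(x)=\omega_1(x)+\dots+\omega_K(x).$$

**Lemma 4** *Let $\tau$ be $\sigma$ or an antiderivative of $\sigma$. Suppose an elementary set of points $(x,b,\mathbf u)\in\mathbb R^{2+p}$ projects onto an uncountable subset of the curve $b=\tau(x)$. Then $K\le2(p+1)$.*

*Proof* The coordinate $x$ takes uncountably many values on some piece $\{g=0\}\subset U$ of the set. This piece is first covered by manifolds, following Wilkie's desingularization argument [19].

Let $\mathcal R$ be the countable ring generated by $1$, $g$ and all partial derivatives of $g$. For a point $\mathbf z$ of the piece, let $I$ be the ideal of elements of $\mathcal R$ that vanish at $\mathbf z$. Choose $g_1,\dots,g_r\in I$ with independent gradients at $\mathbf z$, with $r$ maximal. Let $\mathcal M$ be the component through $\mathbf z$ of the manifold on which the $g_j$ vanish and have independent gradients.

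Cramer's rule gives vector fields with coefficients in $\mathcal R$ that form a frame of $\mathcal M$ near $\mathbf z$. By maximality of $r$, they map $I$ into $I$. All their iterated derivatives of $g$ therefore vanish at $\mathbf z$. By analyticity, $g=0$ on $\mathcal M$.

Only countably many manifolds $\mathcal M$ arise in this way, so $x$ is nonconstant on one of them. Near a suitable point, that manifold has a tangent vector field $D$ with elementary coefficients and $Dx=1$. An integral curve has the form $(x,\tau(x),\mathbf u(x))$ with $\mathbf u$ analytic. Along it, $\tau^{(j)}=D^jb$. Hence $\sigma,\dots,\sigma^{(K-1)}$ are elementary functions of $x$ and the $p+1$ analytic functions $\tau,u_1,\dots,u_p$. Lemma 7 in Appendix A gives $K\le2(p+1)$. □

### 4.3 A function of four variables

The next construction hides all the equations $\psi(y_i)=x+i$ in one discontinuity. The residual of each equation, divided by a small variable $t$, serves as the unknown of the next.

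**Theorem 3** *Let $\varphi(s)=s\log s$, or $\varphi(s)=s^a$ with $a>0$ irrational, on $[0,\infty)$ with $\varphi(0)=0$. For every $p\ge1$ there is a function $f$ on an interval in $\mathbb R^4$ with the following properties.*

1. *It has a factorization with $O(p)$ factors, exactly one step, and no other intrinsic functions than $|s|$ and $\varphi$.*
2. *Every elementary formulation of $f$ has at least $p$ auxiliary variables. In particular, $f$ has no convergent elementary factorization.*
3. *It has an elementary formulation with $2p+2$ auxiliary variables.*

*Proof* Since $s^{a+1}=s\cdot s^a$, it may be assumed that $a>1$. Take the corresponding $\psi$, put $K=2p+1$, and choose $M>1$ with $\psi(M)>K+3$. Let
$$(x,b,t,z)\in X=[1,2]\times[0,KM+1]\times[0,1/M]\times[0,1].$$
Let $S$ be the set of points with $t>0$ at which the numbers
$$y_1=\frac zt,\qquad y_{i+1}=\frac{\psi(y_i)-x-i}{t}\quad(i=1,\dots,K)$$
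successively lie in $(1,M)$ and satisfy $|b-y_1-\dots-y_K|<t$. Put $f=-1$ on $S$ and $f=0$ elsewhere.

*Part 1.* For $P,Q>0$ one has $\psi(P/Q)=\Psi/(Q\Xi)$, where, in the two cases,
$$\begin{aligned}\Xi&=P,&\Psi&=P^2-Q\varphi(|P|)+P\varphi(|Q|),\\ \Xi&=|Q|^a,&\Psi&=Q|P|^a+a(Q-P)|Q|^a.\end{aligned}$$
Set $P_1=R_1=z$ and $Q_1=t$. With $\Xi_i,\Psi_i$ evaluated at $(P_i,Q_i)$, define
$$P_{i+1}=\Psi_i-(x+i)Q_i\Xi_i,\qquad Q_{i+1}=tQ_i\Xi_i,\qquad R_{i+1}=t\Xi_iR_i+P_{i+1}.$$
Let $g$ be the minimum of $tQ_K-|bQ_K-R_K|$ and of all $P_i-Q_i$ and $MQ_i-P_i$ for $i\le K+1$. It has a step-free factorization on $X$ with $O(K)$ factors.

The inequalities $Q_i<P_i<MQ_i$ force $P_i,Q_i>0$. As long as they hold, induction gives $P_i/Q_i=y_i$ and $R_i/Q_i=y_1+\dots+y_i$. Hence $S=\{g>0\}$ and $f=-\pi(g)$.

*Part 2.* For $(x,t,y_{K+1},\theta)\in[1,2]\times[0,1/M]\times[1,M]\times[-1,1]$, solve the recursion backwards:
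$$y_i=\omega(x+i+ty_{i+1})\quad(i=K,\dots,1),\qquad z=ty_1,\qquad b=y_1+\dots+y_K+\theta t. \tag{4}$$
Every argument of $\omega$ lies in $[2,K+3]$, so $y_i\in(1,M)$ for $i\le K$. Thus (4) defines a continuous map from a compact interval into $X$. The set $S$ is the image of the dense subset where $t>0$, $1<y_{K+1}<M$ and $|\theta|<1$. Therefore $\operatorname{cl}S$ is the whole image, and
$$\operatorname{cl}S\cap\{t=0\}=\{(x,\sigma(x),0,0):1\le x\le2\}.$$

Now take an elementary formulation with $p'$ auxiliary variables. Consider the points $(x,b,\mathbf u)$ for which $G=0$ and $F_*=-1$ hold at $(x,b,0,0,\mathbf u,\mathbf n)$ for some integer vector $\mathbf n$. By Lemma 3 they form an elementary set. Since $f_*=-1$ exactly on $\operatorname{cl}S$, (3) shows that this set projects onto the graph of $\sigma$ over $[1,2]$. Lemma 4 gives $2p+1\le2(p'+1)$, so $p'\ge p$.

*Part 3.* Take $y_1,\dots,y_{K+1}\in[1,M]$ as auxiliary variables, $G=0$, and $F=\pi(h)-1$ with
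$$h=|z-ty_1|+\sum_{i\le K}|\psi(y_i)-x-i-ty_{i+1}|+\max\Big(0,\Big|b-\sum_{i\le K}y_i\Big|-t\Big).$$
The function $F$ is lower semi-continuous. Its lower bound is always at least $-1$, and it is $0$ on small intervals around any point with $h>0$. Hence the factorization is convergent. By (4), the zero set of $h$ projects onto $\operatorname{cl}S$, which gives (3). □

**Corollary 2** *Let $a>0$. Every function that is factorable with $\pi$, $|s|$ and $s^a$ on $[0,\infty)$ has a convergent elementary factorization if and only if $a$ is rational.*

*Proof* A rational power is a product of roots, so Theorem 1 applies with $\mathcal L$ empty. For irrational $a$, Theorem 3 applies. □

*Remark 2* The functions in Theorem 3 are not lower semi-continuous, and the proof depends on this. Some restriction on the intrinsic functions is also necessary. By Kolmogorov's superposition theorem [12], $d=\operatorname{dist}(\cdot,S)$ is factorable with suitable continuous intrinsic functions, and $f=-\pi(g)(1-\pi(d))$ is then convergent.

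### 4.4 The assumption of Wechsung and Barton

For the last factor, Assumption 4 of [18] requires the upper bound on $Z^l$ to tend to $\lim_l\sup_{Z^l}f$. This must hold for every nested sequence of intervals, none of them a point, that shrinks to a point. Unlike (1), it leaves no room for a neighborhood of $Z^l$.

**Theorem 4** *On $[1,2]\times[0,120]\times[2,10]^3$, let*
$$f(x,b,\mathbf y)=\pi\Big(\sum_{i=1}^3\big[(x+i-1)y_i-\tfrac12y_i^2+y_i\log y_i\big]-b\Big).$$
*This function is lower semi-continuous and satisfies the hypothesis of Theorem 1. No elementary factorization of it satisfies Assumption 4 of [18].*

*Proof* The first assertion is immediate. Take $\psi(y)=y-\log y$ and $K=3$. The derivative of the sum with respect to $y_i$ is $x+i-\psi(y_i)$. The sum is therefore maximal at $\boldsymbol\omega(x)=(\omega_i(x))_i\in(2,10)^3$. Its maximum is $\tau(x)=\sum_i(\omega_i^2/2-\omega_i)\in(0,120)$, and $\tau'=\sigma$. In particular, $f(x,\tau(x),\cdot)=0$.

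Suppose an elementary factorization satisfies the assumption. Let $h_Y(x,b)$ be its upper bound on $\{x\}\times\{b\}\times Y$. For fixed $Y$, this is piecewise elementary. For each $x\in(1,2)$ there is an interval $Y$ with rational endpoints such that $\boldsymbol\omega(x)\in Y$ and $h_Y(x,\tau(x))<1$. One $Y$ serves uncountably many $x$. One piece $\{g=0\}$ of $\{h_Y<1\}$ then contains $(x,\tau(x))$ for uncountably many of these.

Choose such an $x_0$ that is an accumulation point of the others. By analyticity, $g$ vanishes on the curve near $x_0$. It does not vanish identically near $(x_0,\tau(x_0))$, because $h_Y(x_0,b)\ge1$ for $b<\tau(x_0)$. Thus $g=(b-\tau(x))^r\tilde g$ locally, where $\tilde g$ does not vanish identically on the curve. Near a point of the curve with $\tilde g\ne0$, the zero set of $g$ is an arc of the curve. Lemma 4 with $p=0$ gives $3\le2$, a contradiction. □

## 5 Conclusion

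Whether a discontinuous problem can be relaxed in its original variables depends on its intrinsic functions. For analytic families closed under differentiation, together with roots and absolute values, every failure of convergence can be removed by rewriting. With $s\log s$ or an irrational power at zero, rewriting within the elementary functions can be impossible. An exact elementary formulation may then need as many auxiliary variables, up to a constant factor, as the function has factors. The least size of a convergent factorization in the first case has not been determined here.

## References

1. Ax J (1971) On Schanuel's conjectures. Annals of Mathematics 93:252–268
2. Bochnak J, Coste M, Roy MF (1998) Real Algebraic Geometry. Springer, Berlin
3. Bronstein M, Corless RM, Davenport JH, Jeffrey DJ (2008) Algebraic properties of the Lambert W function from a result of Rosenlicht and of Liouville. Integral Transforms and Special Functions 19:709–712
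4. van den Dries L (1984) Remarks on Tarski's problem concerning (R, +, ·, exp). In: Logic Colloquium '82, North-Holland, Amsterdam, pp 97–121
5. van den Dries L, Miller C (1994) On the real exponential field with restricted analytic functions. Israel Journal of Mathematics 85:19–56
6. van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. Duke Mathematical Journal 84:497–540
7. Gabrielov A (1996) Complements of subanalytic sets and existential formulas for analytic functions. Inventiones Mathematicae 125:1–12
8. Gabrielov A (2007) Counterexamples to quantifier elimination for fewnomial and exponential expressions. Moscow Mathematical Journal 7:453–460
9. Horst R, Tuy H (1996) Global Optimization: Deterministic Approaches, 3rd edn. Springer, Berlin
10. Ikenmeyer C, Komarath B, Lenzen C, Lysikov V, Mokhov A, Sreenivasaiah K (2017) On the complexity of hazard-free circuits. arXiv:1711.01904
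11. Kirby J (2010) Exponential algebraicity in exponential fields. Bulletin of the London Mathematical Society 42:879–890
12. Kolmogorov AN (1957) On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. Doklady Akademii Nauk SSSR 114:953–956
13. McCormick GP (1976) Computability of global solutions to factorable nonconvex programs: Part I. Mathematical Programming 10:147–175
14. Miller C (1994) Expansions of the real field with power functions. Annals of Pure and Applied Logic 68:79–94
15. Mirman M, Baader M, Vechev M (2021) The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235
16. Mitsos A, Chachuat B, Barton PI (2009) McCormick-based relaxations of algorithms. SIAM Journal on Optimization 20:573–601
17. Scott JK, Stuber MD, Barton PI (2011) Generalized McCormick relaxations. Journal of Global Optimization 51:569–606
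18. Wechsung A, Barton PI (2014) Global optimization of bounded factorable functions with discontinuities. Journal of Global Optimization 58:1–30
19. Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. Journal of the American Mathematical Society 9:1051–1094
20. Zilber B (2005) Pseudo-exponentiation on algebraically closed fields of characteristic zero. Annals of Pure and Applied Logic 132:67–95

## A The transcendence estimate

Let $\Omega$ be an algebraic closure of the field of complex meromorphic germs at a point $x_0>0$. Differentiation extends to $\Omega$ with constant field $\mathbb C$. Algebraic closure in $\Omega$ is denoted by $\operatorname{acl}$, and transcendence degree by $\operatorname{td}$.

A *pair* is an element $(y,E)\in\Omega\times\Omega^\times$ with $E'=y'E$. Its *halves* are $y$ and $E$. Pairs whose first halves differ by a constant are identified. They then form a $\mathbb Q$-vector space, in which first halves add and second halves multiply. Ax's theorem [1] states that the halves of $d\ge1$ linearly independent pairs have transcendence degree at least $d+1$ over $\mathbb C$. Over $\mathbb C(x)$ it is therefore at least $d$.

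Let $A$ be spanned by the pairs $(\log\omega_i,\omega_i)$ and, in the power case, also by the pairs $(a\log\omega_i,\omega_i^a)$. Put $d=\dim A$ and
$$R=\mathbb C(x,\omega_1,\dots,\omega_K),\qquad H=\operatorname{acl}R(\log\omega_1,\dots,\log\omega_K).$$

**Lemma 5** *In the logarithmic case $d=K$, and in the power case $d=2K$. In both cases $\operatorname{td}(H/\mathbb C(x))=d$. The $\omega_i$ are algebraically independent over $\mathbb C(x)$ and algebraic over $\mathbb C(x,\sigma,\dots,\sigma^{(K-1)})$.*

*Proof* Suppose $\sum c_i\omega_i'/\omega_i=0$ with $c_i\in\mathbb C$, and let $i$ be least with $c_i\ne0$. The identity continues analytically to $x>1-i$. As $x\downarrow1-i$, the $i$th term is unbounded and the others are bounded. This is impossible, so the $\log\omega_i$ are linearly independent over $\mathbb C$ modulo constants. Since $a$ is irrational, the values of $d$ follow.

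In the two cases one has $\log\omega_i=\omega_i-x-i$ and $\omega_i^a=a\omega_i+x+i-a$, respectively. Thus $H$ contains all halves of $A$ and is algebraic over a field with $d$ generators over $\mathbb C(x)$, among them the $\omega_i$. By Ax's theorem, these generators are algebraically independent.

Next, $\omega_i'=\omega_i/\Delta_i$, where $\Delta_i=\omega_i-1$ or $\Delta_i=a((a-1)\omega_i+x+i-a)$. By induction, $\omega_i^{(j)}$ is a rational function of $\omega_i$ over $\mathbb C(x)$, with a pole of order $2j-1$ at the root of $\Delta_i$ for $j\ge1$. For each $i$, the functions $\partial\omega_i^{(j)}/\partial\omega_i$, $0\le j<K$, are therefore linearly independent over $\mathbb C(x)$.

These functions form the $i$th row of the matrix $(\partial\sigma^{(j)}/\partial\omega_i)$. That row depends only on $\omega_i$, and its values span $\mathbb C(x)^K$. Values of the $\omega_i$ can thus be chosen to make the rows independent. Hence the determinant is nonzero, and the Jacobian criterion gives the last assertion. □

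Call $\alpha_1,\dots,\alpha_h\in A$ a *chain* if, for each $s$, one half of $\alpha_s$ is transcendental over the field generated over $\mathbb C(x)$ by the other half and by all halves of $\alpha_1,\dots,\alpha_{s-1}$.

**Lemma 6** *Every chain has length $h\le d-K/2$.*

*Proof* Unit vectors are denoted by $\mathbf e_i$. Products and quotients of vectors are taken componentwise.

*Logarithmic case.* Identify $A$ with $\mathbb Q^K$. Up to an element of $\mathbb C(x)$, the first half of $\mathbf m$ is $\sum m_i\omega_i$. The second is $\prod\omega_i^{m_i}$. For a subspace $B\subset A$, let $N$ be the algebraic closure of the field generated by its halves over $\mathbb C(x)$. Let $S\subset R^K$ be the $R$-span of $B$ and $B/\boldsymbol\omega$. By the Jacobian criterion, the first half of $\mathbf m$ lies in $N$ exactly when $\mathbf m\in S$, and the second exactly when $\mathbf m/\boldsymbol\omega\in S$.

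These two conditions are equivalent. Suppose $\mathbf m=\mathbf b+\mathbf c/\boldsymbol\omega$ with $\mathbf b,\mathbf c\in B\otimes R$. Differentiation with respect to $\omega_i$ gives
$$c_i\,\omega_i^{-2}\,\mathbf e_i=\partial_i\mathbf b+(\partial_i\mathbf c)/\boldsymbol\omega\in S.$$
Thus $\mathbf e_i\in S$ whenever $c_i\ne0$, and so $\mathbf m/\boldsymbol\omega=\mathbf b/\boldsymbol\omega+\mathbf c/\boldsymbol\omega^2\in S$. Conversely, suppose $\mathbf m=\boldsymbol\omega\mathbf b+\mathbf c$. Differentiating and dividing by $\boldsymbol\omega$ shows that $\mathbf e_i\in S$ whenever $b_i\ne0$. Hence $\mathbf m\in S$.

Apply this with $B=\operatorname{span}(\alpha_1,\dots,\alpha_{s-1})$. One half of $\alpha_s$ lies outside $N$, so both do. By the chain property, they are algebraically independent over $N$. Each member of the chain thus raises the transcendence degree by two, and $2h\le K$.

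*Power case.* Identify $A$ with the set of $(\mathbf m,\mathbf n)\in\mathbb Q^K\times\mathbb Q^K$. Put $\xi_i=a\omega_i/(a\omega_i+x+i-a)$. These are independent generators of $R$ over $\mathbb C(x)$. Define
$$\Lambda(\mathbf m,\mathbf n)=\mathbf m+a\mathbf n,\qquad\Theta(\mathbf m,\mathbf n)=\mathbf m+\boldsymbol\xi\mathbf n.$$
The entries of $\Lambda$ are the coefficients of the $\log\omega_i$ in the first half. The entries of $\Theta$ are the logarithmic derivatives $\omega_i\partial_iE/E$ of the second half $E$.

Call $s$ *dependent* if $\Theta(\alpha_s)$ lies in the $R$-span of its predecessors. At most $K$ indices are not dependent. At a dependent index, the second half is algebraic over the earlier halves. By the chain property, $\Lambda(\alpha_s)$ then lies outside the $\mathbb C$-span of its predecessors. It suffices to show that at most $K/2$ indices are dependent.

For a subspace $B\subset A$, let $S(B)$ be the $R$-span of $\Theta(B)$, and put $T=T(B)=\{i:\mathbf e_i\in S(B)\}$. Let $A_T$ consist of the elements with $m_i=n_i=0$ for $i\notin T$. Three facts are needed.

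- (a) If $\Theta(\alpha)\in S(B)$, then $\alpha\in B+A_T$.
- (b) $\Theta(B\cap A_T)$ spans $R^T$.
- (c) $\operatorname{rank}\Lambda(B)\ge\frac12\dim B$.

For (a) and (b), let $\gamma\in B\otimes R$ and $\alpha\in A$ be such that $\Theta(\gamma-\alpha)$ is zero or is $\mathbf e_i$ with $i\in T$. Write $\gamma-\alpha=(\mathbf m,\mathbf n)$. Differentiation with respect to $\xi_j$ gives $\Theta(\partial_j\gamma)+n_j\mathbf e_j=0$. For $j\notin T$ this forces $n_j=0$, and then $m_j=0$. Thus $\gamma-\alpha\in A_T\otimes R$. Since $B$ and $A_T$ are rational subspaces, (a) and (b) follow.

For (c), choose an embedding of $\mathbb Q(a)$ in $\mathbb C$ that sends $a$ to some $a^*\ne a$. The conjugate map $\Lambda^*$ has the same rank on $B$ as $\Lambda$, and $(\Lambda,\Lambda^*)$ is injective on $\mathbb C^{2K}$.

Now put
$$\Phi(B)=\operatorname{rank}\Lambda(B\cap A_T)-|T|/2.$$
Then $\Phi(0)=0$ and $\Phi(B)\le K/2$. Let $B\subset B'$ and $T'=T(B')\supset T$. By (b), the projection of $B'\cap A_{T'}$ onto the coordinates in $T'\setminus T$ has dimension at least $|T'\setminus T|$. By (c), its image under $\Lambda$ has rank at least $|T'\setminus T|/2$. The projection annihilates $A_T$ and commutes with $\Lambda$. Consequently,
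$$\Phi(B')-\Phi(B)\ge\operatorname{rank}\Lambda(B'\cap A_T)-\operatorname{rank}\Lambda(B\cap A_T)\ge0.$$
Take for $B$ and $B'$ the spans of the first $s-1$ and the first $s$ members of the chain. If $s$ is dependent, (a) gives an element of $B'\cap A_T$ that is congruent to $\alpha_s$ modulo $B$. Its image under $\Lambda$ lies outside the span of $\Lambda(B)$, so $\Phi$ increases by at least one. Hence at most $K/2$ indices are dependent, and $h\le3K/2$. □

**Lemma 7** *Suppose that, near $x_0$, each of $\sigma,\dots,\sigma^{(K-1)}$ is an elementary function of $x$ and of analytic functions $w_1(x),\dots,w_e(x)$. Then $K\le2e$.*

*Proof* Put $L_0=\operatorname{acl}\mathbb C(x,w_1,\dots,w_e)$. Sums, products and algebraic functions do not leave an algebraically closed field containing $\mathbb C$. Each of the other operations amounts to adjoining a pair of which one half is already present. For $\sin y$ this pair is $(\mathrm iy,e^{\mathrm iy})$, and for $\arctan y$ it is $(2\mathrm i\arctan y,(1+\mathrm iy)/(1-\mathrm iy))$.

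There is thus a tower $L_0\subset\dots\subset L_N$ that contains $\sigma,\dots,\sigma^{(K-1)}$. Here $L_j$ is the algebraic closure of $L_{j-1}$ and the halves of a pair $\zeta_j$, one of whose halves lies in $L_{j-1}$. By Lemma 5 the tower contains the $\omega_i$. After adjoining their logarithms in the same way, $H\subset L_N$.

Put $t_j=\operatorname{td}(L_jH/L_j)$ and $\delta_0=\operatorname{td}(L_0H/H)$. Computing $\operatorname{td}(L_0H/\mathbb C(x))$ in two ways gives $t_0\ge d+\delta_0-e$. Moreover, $t_N=0$ and
$$t_{j-1}-t_j=\operatorname{td}(L_j/L_{j-1})-\operatorname{td}(L_jH/L_{j-1}H)\in\{0,1\}.$$
Call step $j$ *productive* if this difference is one. There are $t_0$ productive steps. At each of them $L_j\ne L_{j-1}$, and $L_jH$ is algebraic over $L_{j-1}H$.

Let $B_j=A+\operatorname{span}(\zeta_1,\dots,\zeta_j)$ and
$$\delta_j=\operatorname{td}(L_jH/\mathbb C(x))-\dim B_j.$$
For $j=0$ this agrees with the earlier definition, by Lemma 5. Ax's theorem gives $\delta_j\ge0$. If $\zeta_j\in B_{j-1}$, neither term changes at step $j$. Otherwise the dimension grows by one and the transcendence degree by at most one. Hence $\delta_j$ never increases, and it drops at each productive step with $\zeta_j\notin B_{j-1}$. At least $t_0-\delta_0\ge d-e$ productive steps therefore have $\zeta_j\in B_{j-1}$.

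At such a step, $\zeta_j$ differs from some $\alpha\in A$ by a combination of earlier pairs, whose halves lie in $L_{j-1}$. Thus exactly one half of $\alpha$ lies in $L_{j-1}$, and both lie in $L_j$. Taken in order, these elements $\alpha$ form a chain. Lemma 6 gives $d-e\le d-K/2$, which is the assertion. □
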